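# Efficient two-step estimation of functional linear models with unknown covariance: a sharp sample size threshold

Claude

*Autonomous unpublished manuscript*

**Summary.** The within-subject covariance of longitudinal data can be used to improve estimates of coefficient functions, but it is rarely known. We determine how many subjects are needed before this ignorance becomes harmless. Each subject has at most $m$ visits, and the visit times and bounded time-dependent covariates are arbitrary. We assume that the subject trajectories have mean-square Hölder smoothness $\alpha$, that the coefficients lie in known Hölder balls of sufficient order and that the errors have bounded kurtosis and contain measurement noise with variance bounded away from 0. A two-step estimator of a coefficient or one of its derivatives at a point is shown to attain, within a factor $1+\varepsilon$, the linear minimax risk for known covariance. Apart from a logarithmic term that matters only for small $m$, it needs an effective number of subjects of order $m^{1/(2\alpha)+1/(2\alpha+1)}$. For every $\alpha>0$ there are designs on which no estimator can manage with a smaller order.

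*Keywords*: Adaptive estimation; Functional linear models; Linear minimax risk; Longitudinal data analysis; Time-dependent covariates

## 1. Introduction

In a longitudinal study, subject $i\in[n]=\{1,\ldots,n\}$ is seen at times $t_{ij}$, $j=1,\ldots,T_i$, where $T_i\le m$. Each visit yields a response $Y_{ij}$ and a vector $X_{ij}$ of $d$ covariates. The functional linear model is

$$Y_{ij}=X_{ij}^{\mathrm T}\beta(t_{ij})+\upsilon_i(t_{ij})+e_{ij},\tag{1.1}$$

where the trajectory $\upsilon_i$ has covariance function $\gamma_0$ and the $e_{ij}$ are uncorrelated measurement errors with variances $\sigma^2(t_{ij})$. We treat the design $\{t_{ij},X_{ij}\}$ as fixed, put $\gamma=(\gamma_0,\sigma^2)$ and stack the data of each subject as

$$Y_i=A_i\beta+\epsilon_i,\qquad \Sigma_i=\operatorname{cov}(\epsilon_i)=\big(\gamma_0(t_{ij},t_{ik})+\sigma^2(t_{ij})\mathbf 1_{\{j=k\}}\big)_{j,k}.$$

Here $(A_if)_j=X_{ij}^{\mathrm T}f(t_{ij})$. The vector $\beta$ lies in a product $\mathcal F=\{f:\|f\|\le1\}$ of Hölder balls of orders $s_1,\ldots,s_d$. The target is $\theta(\beta)=\beta_r^{(q)}(t_0)$, for an integer $0\le q<s_r$.

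Fan and Zhang (2000) fitted a linear model at each time point and then smoothed the fitted coefficients. They derived the asymptotic bias of this estimator and, for time-invariant covariates, its variance in two extreme cases: neighbouring time points share almost no subjects, or almost all of them. Their results do not cover intermediate patterns or say how far the estimator is from the best possible.

Later work has followed two lines. The first establishes convergence rates for particular sampling schemes, mainly for the mean function; see Cai and Yuan (2011), Zhang and Wang (2016), Berger and Holzmann (2025) and Patilea and Saidi (2026). Minimax rates of this kind refer to the least favourable covariance in a class and leave constants aside. The second line exploits the actual covariance. Wang (2003) showed that it can reduce the variance of kernel estimators. Chen *et al.* (2008) obtained linear minimax efficiency for a local linear smoother when the correlation is correctly specified. Cheng *et al.* (2016) estimated the covariance nonparametrically and reached the efficiency bound for constant coefficients. These are asymptotic results under regularity conditions on the design. To our knowledge, the number of subjects that such efficiency requires as $m$ grows has not been determined.

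We compare estimators with an oracle that knows $\gamma$. For a set $G$ of subjects, positive definite matrices $S=(S_i)$ and weight vectors $w=(w_i)_{i\in G}$, let

$$D(w,S)=\sup_{f\in\mathcal F}\Big\{\sum_{i\in G}w_i^{\mathrm T}A_if-\theta(f)\Big\}^2+\sum_{i\in G}w_i^{\mathrm T}S_iw_i,\qquad R(S,G)=\min_wD(w,S).\tag{1.2}$$

The oracle risk is $R(\gamma)=R(\Sigma,[n])$. It is at most the maximum mean-square error of any linear estimator, including that of Fan and Zhang with the best non-random bandwidth and kernel. For Gaussian errors it is at most 1.25 times the known-covariance minimax risk over all estimators (Donoho, 1994).

To count the subjects that matter, define

$$I_i(f,S)=(A_if)^{\mathrm T}S_i^{-1}A_if,\qquad \mathcal E(f,S,G)=\|f\|^2+\sum_{i\in G}I_i(f,S),$$

$$N(S,G)^{-1}=\max_{i\in G}\ \sup_{f\ne0}\ I_i(f,S)/\mathcal E(f,S,G).\tag{1.3}$$

We call $N(\gamma)=N(\Sigma,[n])$ the effective number of subjects. It is the reciprocal of the largest leverage of a subject. Let $\alpha$ be the mean-square smoothness of the trajectories and put

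$$\kappa=\frac1{2\alpha}+\frac1{2\alpha+1},\qquad L=\log(3nm).$$

Our conditions, listed in Appendix A, require bounded covariates, bounded kurtosis, a continuous noise variance bounded away from 0 and $\min_r s_r\ge(1+1/\kappa)/2$. Under them, theorem 1 gives an estimator that does not know $\gamma$ and has risk at most $(1+\varepsilon)R(\gamma)$ whenever

$$N(\gamma)\ge C\{m^\kappa+m^{1/(2\alpha)}L^4\}.\tag{1.4}$$

The first term dominates once $m\ge L^{8\alpha+4}$, and theorem 3 exhibits designs on which its order cannot be reduced. For Lipschitz covariance functions, such as the exponential, we may take $\alpha=\frac12$, and the threshold is then $m^{3/2}$.

Several devices are borrowed. Sample splitting for adaptation appears in Bickel (1982), and selection by pairwise tests is due to Le Cam (1973) and Birgé (1983). The entropy bound uses random projections as in Johnson and Lindenstrauss (1984). The screening step is inspired by the filters of robust statistics (Diakonikolas *et al.*, 2019). The duality and saddle point arguments follow Donoho (1994) and Juditsky and Nemirovski (2009).

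Section 2 constructs raw estimates of the mean and covariance, and Section 3 refines them into estimators of $\theta(\beta)$. Section 4 examines condition (1.4) for some common designs. The theorems are stated in Section 5 and proved in Appendix A.

## 2. Raw estimates

Fix a small $\delta>0$. The letters $C$ and $c$ denote large and small positive constants that may depend on $\delta$ and on the classes in Appendix A, but not on $n$, $m$ or the design. Constants with subscripts, such as $C_0$, do not depend on $\delta$ either. Values may change from line to line. Two quadratic forms *agree within a factor* $\rho$ if $\rho^{-1}Q\le Q'\le\rho Q$.

Choose a resolution $x\in[1,m]$; except in Section 3.3 we take $x=m$. For $l=0,\ldots,J$, where $J=\lfloor\log_2x\rfloor$, put

$$x_l=2^{-l}x,\qquad\lambda_l=m/x_l-1,\qquad k_l=C\{x_l^\kappa+x_l^{1/(2\alpha)}L\}.$$

Since $k_l\le2^{-l/(2\alpha)}k_0$, the total $k^*=4\sum_lk_l$ is at most $Ck_0$. The first two moments under $\vartheta=(\beta,\gamma)$ are encoded by the quadratic forms

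$$Q_{il}(\vartheta)(b,u)=(b+u^{\mathrm T}A_i\beta)^2+u^{\mathrm T}(\Sigma_i+\lambda_lI)u=E(b+u^{\mathrm T}Y_i)^2+\lambda_l|u|^2 .$$

Lemma 2 supplies a finite set $\mathcal N_l$ of candidate sequences $Q=(Q_1,\ldots,Q_n)$ that approximate these forms.

Draw a pilot sample $P_0$ by including each subject independently with probability $\delta$. For an ordered pair $(Q,Q')$ in $\mathcal N_l$, let $H$ be the set of subjects for which $Q_i'\le(1+\delta)Q_i$ fails. If $|H|>k_l$, the pair holds a contest. For $i\in H$, fix $(b_i,u_i)$ with $Q_i(b_i,u_i)=1$ and $Q'_i(b_i,u_i)>1+\delta$, and put

$$Z_i=\min\{(b_i+u_i^{\mathrm T}Y_i)^2+\lambda_l|u_i|^2,\ 32M/\delta\},$$

where $M$ is the constant in the conditions. The winner is $Q$ if $\sum_{i\in H\cap P_0}(Z_i-1-\delta/2)\le0$, and $Q'$ otherwise.

Let $\hat Q^{(l)}$ be a candidate that loses no contest. Let $\mathcal C$ consist of all $\vartheta'$ in the parameter class such that, for every $l$, the forms $Q_{il}(\vartheta')$ and $\hat Q_i^{(l)}$ agree within a factor $(1+\delta)^2$ for all but at most $2k_l$ subjects. The raw estimate is any $(\hat\beta,\hat\gamma)\in\mathcal C$, and its covariance matrices are denoted by $\hat\Sigma_i$. If one of these choices is impossible, the final estimate is set to 0.

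## 3. Refining the raw estimates

The matrices $\hat\Sigma_i$ are accurate for all but $k^*$ subjects. We cannot tell which subjects these are, and their variances may be underestimated by a factor of order $m$. The refinements protect against them.

### 3.1. Screening a set of weights

Suppose that weights $w_i$ are given on a set $U$ of subjects whose responses have not been used. Put $\hat a_i=w_i^{\mathrm T}\hat\Sigma_iw_i$. Zero weights need no screening, so for this step we rescale to $\sum_U\hat a_i=1$.

Divide $[0,1]$ into $\lceil m^{1/(2\alpha)}\rceil$ equal intervals. On each, take the powers $0,\ldots,\lceil\alpha\rceil-1$ of the local co-ordinate running from 0 to 1, extended by 0 outside the interval. Collect these $K\le C_0m^{1/(2\alpha)}$ functions in a vector $\Phi(t)$, and let

$$\phi_i=\sum_jw_{ij}\Phi(t_{ij}),\qquad\zeta=\delta/k^*,\qquad n_l=C\sum_{h=0}^Jk_h\min(1,2^{h-l}).$$

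First remove from $U$ every subject with $\hat a_i>\zeta$. A *round at level* $l$ uses a new pilot sample $P$, with inclusion probability $p$ given in Section 3.2, and has three parts.

(i) Put $W=I/K+\sum_{U}\phi_i\phi_i^{\mathrm T}$ and $\eta=p/(CL)$. While some $i\in U$ has $\phi_i^{\mathrm T}W^{-1}\phi_i>\eta$, remove it and update $W$.

(ii) Let $F=\{i\in U:|w_i^{\mathrm T}(Y_i-A_i\hat\beta)|^2\ge2^{l-1}\zeta\}$. Using only the responses in $P$, compute $\hat W=p^{-1}\sum_{F\cap P}\phi_i\phi_i^{\mathrm T}$.

(iii) If there is a set $B\subset U$ with $|B|\le n_l$ and $\sum_B\phi_i\phi_i^{\mathrm T}\ge\hat W-\delta W$, remove one such set. In either case remove $P$.

Run $\lceil64M\rceil$ rounds at each of the levels $J,J-1,\ldots,0$, and then $\lceil1/\delta\rceil$ further rounds at level 0. The subjects left in $U$ are *retained*.

### 3.2. The refined estimator

Among the sets $[n]\setminus(P_0\cup B)$ with $|B|\le k^*$, let $G$ maximize $N(\hat\Sigma,G)$. There are $\bar\tau=\lceil2L\rceil$ stages, each with one screening. Let $p$ be $\delta$ divided by the total number of rounds, so that $p\ge cL^{-2}$. The pilot samples for the rounds are drawn from $G$, independently of each other and of the responses.

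Start with $\theta_0=\theta$. At stage $\tau=0,\ldots,\bar\tau-1$, let $G_\tau$ be $G$ without the pilot samples of earlier stages. Let $w^\tau$ minimize criterion (1.2) for the functional $\theta_\tau$, the matrices $\hat\Sigma$ and the set $G_\tau$. Screen these weights, and let $U_\tau$ be the retained set. The contribution of the removed subjects becomes the next target:

$$\theta_{\tau+1}(f)=\sum_{i\in G_\tau\setminus U_\tau}(w_i^\tau)^{\mathrm T}A_if.$$

The estimator $\hat\theta$ is

$$\sum_{\tau<\bar\tau}\ \sum_{i\in U_\tau}(w_i^\tau)^{\mathrm T}Y_i,\tag{3.1}$$

truncated to $[-M,M]$.

### 3.3. An alternative for rough trajectories

When $\kappa>1$, screening can be avoided. Use a general resolution $x$, and let $\mathcal V$ be the closed convex hull of the sequences $(\Sigma_i'+\lambda_0I)_i$ arising from $\vartheta'\in\mathcal C$. Choose weights on $[n]\setminus P_0$ to minimize $\max_{S'\in\mathcal V}D(w,S')$. Let $\tilde\theta$ be $\sum w_i^{\mathrm T}Y_i$, truncated to $[-M,M]$.

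*Remark 1.* Averaging over the pilot samples removes the randomization without increasing the risk. Both estimators use the smoothness classes and involve exhaustive searches. No claim of computational efficiency is made.

## 4. Applications to longitudinal designs

### 4.1. Complete and replicated designs

Suppose that all subjects are seen at the same times and that $X_{ij}=X_i$. Then $I_i(f,\Sigma)=X_i^{\mathrm T}\Omega(f)X_i$ for a non-negative definite matrix $\Omega(f)$ that is common to all subjects. Hence

$$N(\gamma)^{-1}\le\max_iX_i^{\mathrm T}\Big(\sum_kX_kX_k^{\mathrm T}\Big)^{-1}X_i.$$

If the eigenvalues of $n^{-1}\sum X_kX_k^{\mathrm T}$ are bounded away from 0, then $N(\gamma)$ is at least a constant multiple of $n$ for every $\gamma$. For large $n$, condition (1.4) then holds if $m=o(n^{2/3})$ when $\alpha=\frac12$, and if $m=o(n^{20/9})$ when $\alpha=2$. Similarly, $N(\gamma)\ge g$ if every pattern of times and covariates that occurs is shared by at least $g$ subjects.

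### 4.2. Irregular designs

Suppose only that each coefficient, at each visit time, has some linear estimator with maximum mean-square error at most $\rho$. Lemma 1 gives $|f(t_{ij})|^2\le d\rho\,\mathcal E(f,\Sigma,[n])$, and so

$$N(\gamma)\ge(dM^3m\rho)^{-1}.$$

With a bounded number of visits, condition (1.4) therefore holds eventually if $\rho\log^4n\to0$. The overlaps between time points play no further role.

### 4.3. A gain in the rate of convergence

Let $t_{ij}=j/m$ with $m$ even, and take an intercept and a binary exposure, with $s_1=s_2=2$. Four groups of $n/4$ subjects are exposed never, always, at even visits and at odd visits respectively. Suppose that $\gamma_0\equiv1$ and $\sigma^2\equiv1$, although only $\alpha=\frac12$ is assumed known.

At every time point, the least squares estimate of $\beta_2$ contains half the difference between the mean random intercepts of the first two groups. Any smoother of these estimates whose weights sum to 1 thus has variance at least $2/n$.

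Now let $\Delta_j$ be the difference between the means of the last two groups at visit $j$. The variables $(\Delta_{2j}-\Delta_{2j-1})/2$ are uncorrelated with variance $O(1/n)$, and their means are averages of two adjacent values of $\beta_2$. Local linear smoothing gives $R(\gamma)=O\{(nm)^{-4/5}\}$ when $m/n^{1/4}\to\infty$. Also $N(\gamma)\ge n/4$. For $m\asymp n^{1/2}$, estimator (3.1) of $\beta_2(t_0)$ therefore has risk $O(n^{-6/5})$, whereas that of Fan and Zhang has risk at least $2/n$.

## 5. Theoretical results

All three theorems hold in finite samples. We begin with the efficiency of the refined estimator.

**Theorem 1.** Let $\alpha>0$ and $\varepsilon>0$. There are $\delta>0$ and $C<\infty$ such that, under conditions (a)–(d) in Appendix A, the estimator $\hat\theta$ satisfies

$$E\{\hat\theta-\theta(\beta)\}^2\le(1+\varepsilon)R(\gamma)$$

for every design and every $(\beta,\gamma)$ with $N(\gamma)\ge C\{m^\kappa+m^{1/(2\alpha)}L^4\}$.

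For rough trajectories the leverage condition can be dropped, if the oracle is deprived of its $k$ most valuable subjects. Put $R_k(\gamma)=\max_{|B|\le k}R(\Sigma,[n]\setminus B)$, so that $R_k(\gamma)\ge R(\gamma)$.

**Theorem 2.** Suppose that conditions (a)–(d) hold with $\kappa>1$, that is, $\alpha<(1+\sqrt5)/4$. Let $\bar\kappa=\max\{1,1/(2\alpha)\}$ and $\varepsilon>0$. There are $\delta$, $c$ and $C$ such that, for every design and every $k\ge CL^{2\kappa/(\kappa-\bar\kappa)}$, the estimator $\tilde\theta$ with $x=\min(m,ck^{1/\kappa})$ satisfies

$$E\{\tilde\theta-\theta(\beta)\}^2\le(1+\varepsilon+Cmk^{-1/\kappa})R_k(\gamma).$$

The exponent $\kappa$ cannot be improved in either result.

**Theorem 3.** Let $\alpha>0$, $t_0\in(0,1)$ and $s'=\min(s_r,q+1)$. There are $c$ and $C$, which may also depend on $t_0$, with the following property. If $n\ge C$ and $m\ge Cn^{1/\kappa}$, there is a design satisfying condition (a) on which every estimator $\check\theta$ has

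$$E\{\check\theta-\theta(\beta)\}^2\ge c\min\{mn^{-1/\kappa},(mn)^{1-q/s'}\}\,R_{n/2}(\gamma)$$

for some Gaussian model that satisfies conditions (b)–(d) and $N(\gamma)\ge cn$.

For $q=0$ the minimum equals $mn^{-1/\kappa}$, which matches the factor in theorem 2 with $k=n/2$. Theorem 3 concerns the least favourable design; particular designs may need fewer subjects.

Define the *price of adaptation* of a design as

$$\inf_{\check\theta}\ \sup\ E\{\check\theta-\theta(\beta)\}^2/R(\gamma),$$

where the supremum is over the models satisfying conditions (b)–(d) and $N(\gamma)\ge cn$, with $c$ as in theorem 3. Theorems 1 and 3 give the following dichotomy.

**Corollary 1.** Let $\alpha>0$ and $t_0\in(0,1)$, and let $m,n\to\infty$ with $\log m\asymp\log n$. The supremum of the price over designs satisfying condition (a) is at most $1+o(1)$ if $m^\kappa/n\to0$. It tends to infinity if $m^\kappa/n\to\infty$.

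## Appendix A

### A.1. Preliminaries

For a real or Hilbert-space-valued function $g$ on $[0,1]$, let $\|g\|_s$ be the maximum of the supremum norms of $g,\ldots,g^{(\lceil s\rceil-1)}$ and the Hölder constant of order $s-\lceil s\rceil+1$ of the last of these. The orders $\alpha,s_1,\ldots,s_d$, a constant $M\ge3$ and a modulus of continuity $\omega$ are fixed and known.

(a) The design is non-random, with $t_{ij}\in[0,1]$, $T_i\le m$ and $|X_{ij}|\le M$. Replicate measurements at the same time are allowed.

(b) We have $\gamma_0(t,t')=\langle V(t),V(t')\rangle$ for a Hilbert-space-valued function $V$ with $\|V\|_\alpha\le M$. The function $\sigma^2$ takes values in $[1/M,M]$ and has modulus of continuity at most $\omega$.

(c) We have $\|\beta\|\le1$, where $\|f\|=\max_r\|f_r\|_{s_r}/M$ and $s=\min_rs_r\ge(1+1/\kappa)/2$.

(d) The vectors $\epsilon_i$ are independent with mean 0, and $E(u^{\mathrm T}\epsilon_i)^4\le M(u^{\mathrm T}\Sigma_iu)^2$ for all $u$.

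In condition (b), $V(t)$ may be taken to be $\upsilon_i(t)$ viewed as an element of $L^2$. For $\alpha=\frac12$, condition (c) asks only that $s\ge5/6$. Gaussian errors satisfy condition (d).

We use three published facts.

* The set $\mathcal F$ has an $\eta$-net in the supremum norm of log-cardinality at most $C_0\eta^{-1/s}$ (Kolmogorov and Tikhomirov, 1959).
* Let $g_1,\ldots,g_\nu$ be independent $N(0,\Omega)$ vectors, with $\Omega\le I$, $t\ge1$ and $\nu\ge\operatorname{tr}\Omega+t$. By Koltchinskii and Lounici (2017), with probability at least $1-e^{-t}$,
$$\Big\|\nu^{-1}\sum_a g_ag_a^{\mathrm T}-\Omega\Big\|_{\rm op}\le C_0\{(\operatorname{tr}\Omega+t)/\nu\}^{1/2}.\tag{A.1}$$
* Let $\Xi_i$ be independent centred symmetric $K\times K$ matrices with $\|\Xi_i\|_{\rm op}\le v$ and $\|\sum E\Xi_i^2\|_{\rm op}\le v$. By Tropp (2012), for $\delta\le1$,
$$\Pr\Big(\Big\|\sum\Xi_i\Big\|_{\rm op}>\delta\Big)\le2K\exp\{-\delta^2/(3v)\}.\tag{A.2}$$

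Condition (d) and Minkowski's inequality also give

$$EZ^2\le4M(EZ)^2\qquad\text{for }Z=(b+u^{\mathrm T}Y_i)^2+\lambda|u|^2,\quad\lambda\ge0.\tag{A.3}$$

The first lemma is a standard duality formula; compare Donoho (1994).

**Lemma 1.** For any continuous linear functional $\theta$, $R(S,G)=\sup_{f\ne0}\theta(f)^2/\mathcal E(f,S,G)$.

*Proof.* The map $f\mapsto(f,(S_i^{-1/2}A_if)_{i\in G})$ embeds the function space, with norm $\mathcal E^{1/2}$, isometrically in the $\ell^2$-sum of that space under $\|\cdot\|$ and a Euclidean space. An extension of $\theta$ to the sum is a representation $\theta=\psi+\sum w_i^{\mathrm T}A_i$. Its squared norm is $\|\psi\|^2+\sum w_i^{\mathrm T}S_iw_i=D(w,S)$. The Hahn–Banach theorem gives the result. ∎

Taking $f_r(t)=t^q$ and the other components 0 shows that $R(\gamma)\ge c_0/(nm)$. Since $|\theta(\beta)|\le M$, truncation cannot increase the error of an estimator. After truncation, an event of probability at most $\delta/(nm)$ contributes at most $C_0\delta R(\gamma)$ to the risk. We call such an event *negligible*.

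**Lemma 2.** For each $l$ there is a set $\mathcal N_l$ of sequences of positive definite forms with $\log|\mathcal N_l|\le C\{x_l^\kappa+x_l^{1/(2\alpha)}L\}$ and the following property. For every $\vartheta$, some $Q^*\in\mathcal N_l$ agrees with $Q_{il}(\vartheta)$ within a factor $1+\delta/8$ for all $i$.

*Proof.* Write $x$ for $x_l$ and $Q_i$ for $Q_{il}(\vartheta)$. Since $\sigma^2+\lambda_l\ge m/(Mx)$,

$$\Big(\sum_j|u_j|\Big)^2\le m|u|^2\le Mx\,Q_i(b,u).\tag{A.4}$$

Let $\eta$ be a sufficiently small multiple of $\delta$. By inequality (A.4), changing $\beta$ or $V$ by at most $\eta x^{-1/2}$, or $\sigma^2$ by at most $\eta$, in the supremum norm changes $Q_i^{1/2}$ by a relative amount of at most $C_0\eta$. The nets needed for $\beta$ and $\sigma^2$ have log-cardinality at most $Cx^{1/(2s)}\le Cx^\kappa$. It remains to treat $V$.

On each dyadic interval of length $2^{-h}$, let $V_h$ be the Taylor polynomial of $V$ of degree $\lceil\alpha\rceil-1$ at the left end point, and put $V_{-1}=0$. Then $\|V-V_h\|_\infty\le C_02^{-h\alpha}$. In local co-ordinates, $V_h-V_{h-1}$ has at most $C_02^h$ coefficient vectors, each of norm at most $C_02^{-h\alpha}$. Let $\bar h$ be the least integer with $2^{-\bar h\alpha}\le\eta x^{-1/2}$, and replace $V$ by $V_{\bar h}$.

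Define $\mathbf V_iu=\sum_ju_jV_{\bar h}(t_{ij})$, and take $h=\lfloor\log_2(x)/(2\alpha+1)\rfloor\le\bar h$. Comparison with $V_h$ shows that $\mathbf V_i$ is within squared Hilbert–Schmidt distance $C_0m2^{-2h\alpha}$ of an operator of rank at most $C_02^h$. By the Eckart–Young theorem, the contraction $\mathbf F_i=\mathbf V_i\{\mathbf V_i^*\mathbf V_i+(m/x)I\}^{-1/2}$ satisfies

$$\operatorname{tr}(\mathbf F_i^*\mathbf F_i)\le C_0(2^h+x2^{-2h\alpha})\le C_0x^{1/(2\alpha+1)}.$$

Map the span of the coefficient vectors into $\mathbb R^\nu$ by a matrix $\Pi$ with independent $N(0,1/\nu)$ entries, where $\nu=\lceil C(x^{1/(2\alpha+1)}+L)\rceil$. Apply inequality (A.1) to each $\mathbf F_i$ and to each normalized non-zero coefficient vector. There are at most $e^{CL}$ of these. Hence some realization of $\Pi$ at most doubles the norm of every coefficient vector and satisfies, for all $i$, $b$ and $u$,

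$$\big|\,|\Pi\mathbf V_iu|^2-|\mathbf V_iu|^2\big|\le\eta\{|\mathbf V_iu|^2+(m/x)|u|^2\}\le C_0\eta\,Q_i(b,u).$$

We may therefore replace $V_{\bar h}$ by $\Pi V_{\bar h}$.

Finally, round each projected coefficient of level $h$ to a fixed net, of mesh $2^{h-\bar h}2^{-\bar h\alpha}$, of the ball of radius $C_02^{-h\alpha}$ in $\mathbb R^\nu$. The total error is at most $C_0\eta x^{-1/2}$. The logarithm of the number of possible rounded functions is at most

$$C_0\nu\sum_{h\le\bar h}2^h(1+\bar h-h)\le C_0\nu2^{\bar h}\le C\{x^\kappa+x^{1/(2\alpha)}L\}.$$

These functions, together with the nets for $\beta$ and $\sigma^2$, define $\mathcal N_l$. ∎

**Lemma 3.** Outside a negligible event, the true $\vartheta$ belongs to $\mathcal C$. For any $\vartheta',\vartheta''\in\mathcal C$ there are disjoint sets $B_0,\ldots,B_J$, with $|B_l|\le4k_l$ and union $B^*$, such that $Q_{i0}(\vartheta')$ and $Q_{i0}(\vartheta'')$ agree within a factor $(1+\delta)^4$ for $i\notin B^*$ and within a factor $C_02^l$ for $i\in B_l$.

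*Proof.* Let $Q^*$ approximate the true forms as in lemma 2, and consider a contest $(Q,Q')$. If $Q=Q^*$, then $EZ_i\le1+\delta/8$.

If $Q'=Q^*$, the untruncated variable $Z$ has mean at least $y=1+3\delta/4$. Apply the inequality $\min(z,v)\ge z-z^2/(4v)$ to $yZ/EZ\le Z$, with $v=32M/\delta$. By inequality (A.3), $EZ_i\ge y-\delta y^2/32\ge1+5\delta/8$.

By Chernoff's bound, $|H\cap P_0|\ge\delta k_l/2$ except with probability $e^{-ck_l}$. Hoeffding's inequality then shows that $Q^*$ loses the contest with probability at most $2e^{-ck_l}$. It takes part in at most $2|\mathcal N_l|$ contests, and there are at most $2L$ levels. If the constant in $k_l$ is large, then outside a negligible event $Q^*$ is undefeated at every level. Two undefeated candidates cannot have met. Thus $\hat Q^{(l)}$ and $Q^*$ agree within a factor $1+\delta$ for all but $2k_l$ subjects, and $\vartheta\in\mathcal C$.

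For the second assertion, the level $l$ forms of $\vartheta'$ and $\vartheta''$ fail to agree within $(1+\delta)^4$ for at most $4k_l$ subjects. Put $i$ in $B_l$ if $l$ is the largest level at which they fail. For $l<J$ they agree at level $l+1$, and inequality (A.4) gives $Q_{i0}\le Q_{i,l+1}\le(1+2^{l+1}M)Q_{i0}$. For $l=J$ use

$$Q_{i0}(\vartheta')\le2Q_{i0}(\vartheta'')+C_0m|u|^2\le C_0x\,Q_{i0}(\vartheta''),$$

the same bound with $\vartheta'$ and $\vartheta''$ exchanged, and $x<2^{J+1}$. ∎

Taking $b=-u^{\mathrm T}A_i\beta''$ shows that $Q_{i0}(\vartheta')\le\rho Q_{i0}(\vartheta'')$ implies

$$\{u^{\mathrm T}A_i(\beta'-\beta'')\}^2+u^{\mathrm T}(\Sigma_i'+\lambda_0I)u\le\rho\,u^{\mathrm T}(\Sigma_i''+\lambda_0I)u.\tag{A.5}$$

The next lemma bounds the information spent on pilot samples.

**Lemma 4.** Fix $U\subset[n]$, matrices $S_i\ge\{m/(Mx)\}I$ and $k\ge x^\kappa$. Let $P\subset U$ contain each subject independently with probability at most $\delta\le\frac14$. With probability at least $1-e^{-k}$, for every $f$ and every $B$ with $|B|\le k$ there is a set $B'$ with $|B'|\le Ck$ and

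$$\mathcal E(f,S,U\setminus B')\le(1+C_0\delta)\,\mathcal E\{f,S,U\setminus(P\cup B)\}.\tag{A.6}$$

If $N(S,U)\ge Ck/\delta$, the same holds with $B'$ empty and a larger $C_0$.

*Proof.* The seminorms $y_i(f)=I_i(f,S)^{1/2}$ are at most $C_0x^{1/2}\|f\|_\infty$. For $h\ge0$, put $\eta_h=2^{-h}k^{-1/2}$ and take an $\eta_h$-net $\mathcal F_h$ of $\mathcal F$ for the seminorm $\max_iy_i$. Condition (c) gives $x\le k^{2s-1}$, so we can arrange that

$$\log|\mathcal F_h|\le C_0(xk)^{1/(2s)}2^{h/s}\le C_0k2^{h/s}.$$

For a fixed set $H$ we have $E\exp|H\cap P|\le\exp(2\delta|H|)$, and so $\Pr(|H\cap P|>2\delta|H|+z)\le e^{-z}$. Take $z=\log|\mathcal F_h|+k+h+1$. With probability at least $1-e^{-k}$, all the sets $H=\{i\in U:y_i(g)>2\eta_h\}$, for $g\in\mathcal F_h$ and $h\ge0$, then satisfy

$$|H\cap P|\le4\delta|H\setminus P|+C_0k2^{h/s}.$$

Given $B$ and $f\ne0$, rescale so that $\mathcal E\{f,S,U\setminus(P\cup B)\}=1$. Then $f\in\mathcal F$. Let $\nu_h$ be the number of $i\in U\setminus(P\cup B)$ with $y_i(f)>\eta_h$. Summing a geometric series for each subject gives $\sum_h\eta_h^2\nu_h\le4/3$. If $g\in\mathcal F_h$ approximates $f$, its set $H$ lies between $\{y_i(f)>3\eta_h\}$ and $\{y_i(f)>\eta_h\}$. Therefore

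$$\#\{i\in P:y_i(f)>3\eta_h\}\le4\delta\nu_h+C_0k2^{h/s}.$$

Since $s>\frac12$, there is a constant $h_0$ with $\sum_{h>h_0}2^{-h(2-1/s)}\le\delta$. Let $B'=B\cup\{i\in P:y_i(f)>3\eta_{h_0}\}$. Then $|B'|\le Ck$, because $\nu_{h_0}\le4^{h_0}k$. Moreover,

$$\sum_{i\in P\setminus B'}y_i(f)^2\le\sum_{h>h_0}36\eta_h^2(4\delta\nu_h+C_0k2^{h/s})\le C_0\delta.$$

This proves inequality (A.6). The last assertion follows from $\sum_{B'\cap U}I_i(f,S)\le|B'|\,\mathcal E(f,S,U)/N(S,U)$. ∎

**Lemma 5.** Let $x=m$ and let $\delta$ be sufficiently small. Apart from members of its pilot samples, a screening removes at most $C\{m^\kappa+m^{1/(2\alpha)}L^4\}$ subjects. If $\vartheta\in\mathcal C$ then, conditionally on everything used before the screening,

$$E\sum_{i\text{ retained}}w_i^{\mathrm T}\Sigma_iw_i\le(1+C_0\delta)\sum_i\hat a_i,$$

where the last sum is over the initial set of subjects.

*Proof.* Normalize so that $\sum\hat a_i=1$. The initial removal affects at most $1/\zeta\le Ck_0$ subjects. Each removal in part (i) multiplies $\det W$ by at most $1-\eta$, and no removal increases it. Since $|\phi_i|^2\le C_0m\hat a_i$, the determinant stays between $K^{-K}$ and $(C_0m)^K$. Over all rounds, part (i) therefore removes at most $C_0KL/\eta\le CKL^4$ subjects. The sets $B$ in part (iii) contain at most $C\sum_ln_l\le C\sum_h(h+2)k_h\le Ck_0$ subjects in total. This proves the first assertion.

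Put $a_i=w_i^{\mathrm T}\Sigma_iw_i$. The piecewise Taylor approximation to $V$ in the basis $\Phi$ has uniform error at most $C_0m^{-1/2}$, and its coefficients have norm at most $M$. Let $\Gamma$ be their Gram matrix, so that $\operatorname{tr}\Gamma\le M^2K$, and put $g_i=\phi_i^{\mathrm T}\Gamma\phi_i$. Then $g_i^{1/2}$ differs from $\|\sum_jw_{ij}V(t_{ij})\|$ by at most $C_0|w_i|$. Since $|w_i|^2\le M\min(a_i,\hat a_i)$,

$$g_i\le C_0a_i,\qquad a_i\le C_0m\hat a_i,\qquad a_i\le C_0(g_i+\hat a_i).\tag{A.7}$$

Write $g(U)=\sum_Ug_i$, and let $g_l^+(U)$ be the part of this sum over subjects with $a_i\ge2^l\zeta$. Take $B_h$ and $B^*$ from lemma 3, applied to the true parameter and the raw estimate. By inequalities (A.5) and (A.7),

$$g(U)-g_l^+(U)\le C_0\{(1+\delta)^4+k^*2^l\zeta\}\le C_02^l.\tag{A.8}$$

Consider a round at level $l$, with $U$ the set left after part (i). Condition on the pilot samples and responses used so far. The responses in $U$ are still independent with their original laws.

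By inequality (A.5) and Markov's inequality, $\Pr(i\in F)$ is at most $C_02^{-l}\hat a_i/\zeta$ for $i\notin B^*$. Since $\hat a_i\le\zeta$, it is at most $C_0\min(1,2^{h-l})$ for $i\in B_h$. Hence $\Pr(|F|>n_l)\le\delta/2$ if the constant in $n_l$ is large.

Given $F$, apply inequality (A.2), with $v=\eta/p$, to the matrices

$$(p^{-1}\mathbf 1_{\{i\in P\}}-1)\,W^{-1/2}\phi_i\phi_i^{\mathrm T}W^{-1/2},\qquad i\in F.$$

Since $\log(2K)\le C_0L$, the choice of $\eta$ gives

$$-\delta W\le\hat W-\sum_F\phi_i\phi_i^{\mathrm T}\le\delta W$$

except with probability $\delta/2$. When this holds and $|F|\le n_l$, the set $F$ is itself admissible in part (iii). The set $B$ that is removed then satisfies $\sum_B\phi_i\phi_i^{\mathrm T}\ge\sum_F\phi_i\phi_i^{\mathrm T}-2\delta W$. Taking the trace against $\Gamma$ gives

$$g(B)\ge g(F)-2\delta\{g(U)+M^2\}.$$

By inequality (A.3) and the Paley–Zygmund inequality, a subject with $a_i\ge2^l\zeta$ belongs to $F$ with probability at least $c_1=1/(16M)$. The set $U'$ left at the end of the round therefore satisfies

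$$Eg(U')\le g(U)-c_1g_l^+(U)+3\delta\{g(U)+M^2\}.\tag{A.9}$$

For $3\delta\le c_1/2$, inequalities (A.8) and (A.9) give $Eg(U')\le(1-c_1/2)g(U)+C_02^l$. The $\lceil64M\rceil$ rounds at level $l$ thus divide the bound on $Eg(U)$ by 4 and add $C_02^l$. Initially $g(U)\le C_0m\le C_02^{J+1}$, so $Eg(U)\le C_0$ after the descent to level 0.

Now sum inequality (A.9) over the last $\lceil1/\delta\rceil$ rounds. Since the sets decrease, the retained set $U$ satisfies $Eg_0^+(U)\le C_0\delta$. Finally, by inequality (A.7) and $k^*\zeta=\delta$,

$$\sum_Ua_i\le(1+\delta)^4+\sum_{U\cap B^*}a_i\le(1+\delta)^4+C_0\{\delta+g_0^+(U)\}.$$

Taking expectations completes the proof. ∎

### A.2. Proofs

#### A.2.1. Proof of theorem 1

Let $k=C\{m^\kappa+m^{1/(2\alpha)}L^4\}$ exceed $2k^*$, $\log(nm/\delta)$ and the bound on removals in lemma 5. We may assume that $N(\gamma)$ exceeds a large multiple of $k/\delta$.

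Outside negligible events determined by the first step, $\vartheta\in\mathcal C$ and the last assertion of lemma 4 holds for $S=\Sigma$, $U=[n]$ and $P=P_0$. Condition on such a first step, and take $B^*$ from lemma 3 for the true parameter and the raw estimate. Every set $G'=[n]\setminus(P_0\cup B)$ with $|B|\le k^*$ satisfies

$$\mathcal E(f,\hat\Sigma,G')\ge(1+\delta)^{-4}\mathcal E(f,\Sigma,G'\setminus B^*)\ge(1+C_0\delta)^{-1}\mathcal E(f,\Sigma,[n]).$$

When $B=B^*$, we also have $I_i(f,\hat\Sigma)\le(1+\delta)^4I_i(f,\Sigma)$ for all $i\in G'$. The definition of $G$ and lemma 1 now give, for small $\delta$,

$$N(\hat\Sigma,G)\ge N(\gamma)/2,\qquad R(\hat\Sigma,G)\le(1+C_0\delta)R(\gamma).\tag{A.10}$$

Let $P$ be the union of all later pilot samples. It contains each member of $G$ independently with probability at most $\delta$. Let $\mathcal A$ be the event on which the last assertion of lemma 4 holds for $\hat\Sigma$, $G$ and $P$. Its complement is negligible.

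Write $R^{(\tau)}$ for the minimum of criterion (1.2) for $\theta_\tau$, $\hat\Sigma$ and $G_\tau$, where $0\le\tau\le\bar\tau$. The set $G_\tau\setminus U_\tau$ has at most $k$ members outside $P$, and $G_{\tau+1}\supset G\setminus P$. On $\mathcal A$, the Cauchy–Schwarz inequality and lemma 4 give

$$\theta_{\tau+1}(f)^2\le R^{(\tau)}\sum_{G_\tau\setminus U_\tau}I_i(f,\hat\Sigma)\le C_1\delta R^{(\tau)}\,\mathcal E(f,\hat\Sigma,G_{\tau+1}).$$

By lemma 1, $\mathcal A$ is contained in each of the events $\mathcal A_\tau=\{R^{(\tau)}\le(C_1\delta)^\tau R^{(0)}\}$. The event $\mathcal A_\tau$ is determined before the screening at stage $\tau$.

The error of expression (3.1) equals $\sum_{\tau<\bar\tau}\xi_\tau-\theta_{\bar\tau}(\beta)$, where

$$\xi_\tau=\Big\{\sum_{G_\tau}(w_i^\tau)^{\mathrm T}A_i\beta-\theta_\tau(\beta)\Big\}+\sum_{U_\tau}(w_i^\tau)^{\mathrm T}\epsilon_i.$$

Condition on all pilot samples and their responses up to the end of stage $\tau$. The set $U_\tau$ is disjoint from these samples, so the last sum has mean 0 and variance $\sum_{U_\tau}(w_i^\tau)^{\mathrm T}\Sigma_iw_i^\tau$. Lemma 5 yields

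$$E(\xi_\tau^2\mathbf 1_{\mathcal A})\le E(\xi_\tau^2\mathbf 1_{\mathcal A_\tau})\le(1+C_0\delta)(C_1\delta)^\tau R^{(0)}.$$

If $C_1\delta\le e^{-1}$, lemma 1 also gives $\theta_{\bar\tau}(\beta)^2\le C_0nmR^{(\bar\tau)}\le C_0\delta R^{(0)}$ on $\mathcal A$.

Minkowski's inequality, which needs no independence between stages, bounds the contribution of $\mathcal A$ to the risk by $(1+C_0\delta^{1/2})R^{(0)}$. By inequality (A.10), the total risk, including the negligible events, is at most $(1+C_0\delta^{1/2})R(\gamma)$. It remains to choose $\delta$ small. ∎

#### A.2.2. Proof of theorem 2

Put $S=(\Sigma_i+\lambda_0I)_i$ and $G=[n]\setminus P_0$. Outside a negligible event, $\vartheta\in\mathcal C$ and hence $S\in\mathcal V$. The function $D(w,S')$ is convex in $w$ and affine in $S'$, and $\mathcal V$ is compact and convex. By the minimax theorem (Sion, 1958), the risk given the first step is at most

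$$\min_w\max_{S'\in\mathcal V}D(w,S')=\max_{S'\in\mathcal V}R(S',G).$$

Let $\rho_i(S')$ be the largest eigenvalue of $S_i^{-1/2}S_i'S_i^{-1/2}$. Lemma 3 and inequality (A.5) give

$$\sum_i\{\rho_i(S')-(1+\delta)^4\}_+\le C_0\sum_l2^lk_l$$

for the sequences that generate $\mathcal V$. The left-hand side is convex and continuous in $S'$, so the bound holds throughout $\mathcal V$. Thus $S'_i\le(1+C_0\delta)S_i$ outside a set $B$ of at most $k'=C\sum_l2^lk_l$ subjects. Since $\kappa>1$,

$$k'\le C(x^\kappa+x^{\bar\kappa}L^2).$$

Apply inequality (A.6) with $U=[n]$, $P=P_0$ and $k'$ in place of $k$. Its exceptional event is negligible. If $c$ is small and the constant in the lower bound on $k$ is large, then $x\ge1$ and the resulting sets $B'$ have at most $k$ members. By lemma 1,

$$R(S',G)\le(1+C_0\delta)R(S,G\setminus B)\le(1+C_0\delta)^2\max_{|B'|\le k}R(S,[n]\setminus B').$$

The theorem follows because $S_i\le(1+M\lambda_0)\Sigma_i$ and $\lambda_0\le Cmk^{-1/\kappa}$. ∎

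#### A.2.3. Proof of theorem 3

We give each subject auxiliary visits from which the oracle can predict the trajectory near $t_0$. The prediction depends on more unknown coefficients than the data can determine.

*The covariances.* Put $x=C'n^{1/\kappa}$, $K_1=\lfloor c'x^{1/(2\alpha+1)}\rfloor$ and $K_2=\lfloor c'x^{1/(2\alpha)}\rfloor$. Take three disjoint intervals in $[0,1]$, the first being a neighbourhood of $t_0$. In the first, place a smooth bump $\chi_0$ that equals 1 near $t_0$. In the second and third, place disjointly supported rescaled copies $\chi_1,\ldots,\chi_{K_1}$ and $\psi_1,\ldots,\psi_{K_2}$ of a fixed smooth bump. Their widths are of order $1/K_1$ and $1/K_2$ respectively, and each equals 1 at its centre.

For vectors $b_1,\ldots,b_{K_2}\in\mathbb R^{K_1}$, let $\sigma^2\equiv1$ and

$$\upsilon_i(t)=x^{-1/2}\Big\{z_{i0}\chi_0(t)+K_1^{1/2}\sum_{a=1}^{K_1}z_{ia}\chi_a(t)+\sum_{l=1}^{K_2}(z_{i0}+b_l^{\mathrm T}z_i)\psi_l(t)\Big\}.$$

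Here $z_i=(z_{i1},\ldots,z_{iK_1})^{\mathrm T}$, and all the $z_{ia}$ and measurement errors are independent standard normal variables. If $\max_l|b_l|\le2$, then

$$\|V\|_\alpha\le C_0x^{-1/2}(1+K_1^{\alpha+1/2}+K_2^\alpha)\le M$$

for small $c'$ and large $n$. Having fixed $c'$, choose $C'$ so that $K_2\lfloor K_1/2-1\rfloor\ge n$. Divide the subjects into at most $K_2$ types, with $g_l\le K_1/2-1$ subjects of type $l$.

*The design.* Put $m_0=\lfloor m/(q+3)\rfloor\ge K_1$ and $h=(mn)^{-1/(2s')}$. A subject of type $l$ has

* $m_0$ measurements at each point $t_0+jh$, $j=0,\ldots,q$, with $r$th covariate $(-1)^{q-j}$;
* $\lfloor m_0/K_1\rfloor$ measurements at the centre of each $\chi_a$, $a\ge1$;
* $m_0$ measurements at the centre of $\psi_l$.

All other covariate values are 0.

*The oracle.* Suppose that $\max_l|b_l|\le2$. From a subject's mean response at $t_0+jh$, subtract the mean at the centre of $\psi_l$. Then add $K_1^{-1/2}b_{la}$ times the mean at the centre of $\chi_a$, for each $a\ge1$. The trajectory cancels. This combination has expectation $(-1)^{q-j}\beta_r(t_0+jh)$ and variance at most $10/m_0$. Consequently

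$$\frac{m_0}{10}\max_jf_r(t_0+jh)^2\le I_i(f,\Sigma)\le m\max_jf_r(t_0+jh)^2$$

for every $i$, and so $N(\gamma)\ge cn$. Comparison with the $q$th difference quotient gives

$$|\theta(f)|\le2^qh^{-q}\max_j|f_r(t_0+jh)|+C_0h^{s'-q}\|f\|.$$

By lemma 1,

$$R_{n/2}(\gamma)\le Ch^{-2q}/(mn).\tag{A.11}$$

*Two hypotheses.* Let $\pi$ be the polynomial of degree $q$ with $\pi(j)=(-1)^{q-j}$ for $j=0,\ldots,q$, so that $\pi^{(q)}=2^q$. Compare $\beta=0$ with the vector whose only non-zero component is

$$\beta_r(t)=\mu\,\pi\{(t-t_0)/h\},\qquad\mu^2=\min\{1/(12xn),\ c\,h^{2q}\}.$$

For small $c$ both belong to $\mathcal F$. Their targets differ by $2^q\mu h^{-q}$.

Under both hypotheses, give the $b_l$ independent $N(0,I/K_1)$ priors. Put $\Delta=0$ under the first and $\Delta=\mu x^{1/2}$ under the second. The data are obtained from

$$z_i,\qquad z_{i0}+\Delta,\qquad b_{l(i)}^{\mathrm T}z_i-\Delta,\qquad i\in[n],$$

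by a fixed linear map and the addition of independent noise, where $l(i)$ is the type of subject $i$.

Given the $z_i$, the last two families are independent Gaussian vectors. The first has identity covariance. The second has block diagonal covariance with blocks $\mathbf Z_l\mathbf Z_l^{\mathrm T}/K_1$, where the rows of $\mathbf Z_l$ are the $z_i^{\mathrm T}$ of type $l$. The inverse Wishart formula gives $E(\mathbf Z_l\mathbf Z_l^{\mathrm T})^{-1}=I/(K_1-g_l-1)$. The Kullback–Leibler divergence between the two mixtures is therefore at most

$$\frac{\mu^2x}2\Big(n+\sum_l\frac{g_lK_1}{K_1-g_l-1}\Big)\le\frac32\mu^2xn\le\frac18.$$

By Pinsker's inequality their total variation distance is at most $\frac14$.

Conditioning the prior on $\max_l|b_l|\le2$ moves each mixture by at most $K_2\exp(-K_1/2)$ in total variation, which is less than $\frac18$ for large $n$. The conditioned mixtures are supported on admissible models and are at distance at most $\frac12$. By the two-point bound, every estimator has risk at least $(2^q\mu h^{-q})^2/16$ at one of these models. Dividing by the bound (A.11) gives a ratio of at least $c\mu^2mn$, which is the assertion. ∎
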